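# Linear Bandits with Gaussian Priors: A Quadratic Gain and No More

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a Gaussian prior can simplify the optimization of a noisy linear function. On a fixed action set, we compare the hardest Gaussian prior with the worst case. If every Gaussian prior can be optimized to a small accuracy $\varepsilon$ with $n/\varepsilon^2$ adaptive queries, then every linear function can be optimized with $\widetilde O(n^2)/\varepsilon^2$ non-adaptive queries. The square is necessary. We exhibit convex bodies in $\mathbb R^d$ where the worst case requires order $d/\varepsilon^2$ queries, while $d^{1/2+o(1)}/\varepsilon^2$ suffice under every Gaussian prior, and even every log-concave prior. On bodies of the same family, the cumulative regret drops from $\sqrt{dT}$ to $d^{1/3+o(1)}\sqrt T$ at polynomial horizons.

## 1 Introduction

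Sequential optimization from noisy evaluations is studied under two kinds of assumptions. Bandit theory seeks guarantees for every function of a class, while Bayesian optimization usually draws the function from a Gaussian process [17]. Contal, Perchet and Vayatis [5] announced a cumulative regret of $O(d\log T)$ for the linear kernel. They reconciled it with the lower bounds for linear bandits [6] by pointing out that a Gaussian prior is the more restrictive assumption. Their erratum withdraws the bound, but the remark raises a question of its own: *can the restriction to Gaussian priors make a linear bandit substantially easier, and by how much?* A single prior can be trivially easy, so we give the adversary the choice of the mean and the covariance.

The classical examples suggest that nothing is gained. On the sphere, an isotropic Gaussian prior forces the minimax order $d\sqrt T$ [15], and lower bounds for general covariances are given in [18]. For arbitrary action sets, the relevant quantity is a Gaussian width, which appears in [7] and recently in [4]. The closest work is by Maiti, Xu and Jamieson [11]. They use this width to characterize non-adaptive algorithms. They also show that adaptivity can help polynomially, by estimating the norms of blocks of coordinates before optimizing in one block. We borrow this two-step plan. Their separation concerns two kinds of algorithms in the worst case. We know of no earlier polynomial separation between the worst case and all Gaussian priors.

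We make two contributions. First, on every action set, Gaussian priors reduce the sample complexity at most to its square root, up to logarithms. Second, this gain is attained on a mixed-norm ball, and the same family gives a polynomial gain in cumulative regret. Section 2 gives the setting and the algorithms, Section 3 the results, and Section 4 the proofs. Section 5 discusses their scope.

## 2 Linear optimization and the block selection algorithms

### 2.1 Sequential optimization and regret

Let $d\ge2$, let $\mathcal X$ be a compact set spanning $\mathbb R^d$, and let $f(x)=\langle\theta,x\rangle$. Write $h(\theta)=\max_{\mathcal X}f$ and $\|f\|_\infty=\max_{\mathcal X}|f|$. An algorithm, possibly randomized, queries $x_1,\dots,x_T\in\mathcal X$ and observes $y_t=f(x_t)+\epsilon_t$, with independent $\mathcal N(0,1)$ noise. It then recommends $\hat x\in\mathcal X$. Its simple and cumulative regrets are
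$$S_T=h(\theta)-f(\hat x),\qquad R_T=\sum_{t\le T}\big(h(\theta)-f(x_t)\big).$$
One may always recommend a uniformly chosen query, so a lower bound on $\mathbb ES_T$ for all algorithms also applies to $\mathbb ER_T/T$. The letters $c,C$ denote positive universal constants, and $Z$ is a standard Gaussian vector.

### 2.2 The Gaussian framework

**Prior assumption.** A prior $\theta\sim\mathcal N(\mu,\Sigma)$, possibly degenerate, makes $f$ a Gaussian process with linear kernel. The algorithm knows the prior. We compare
$$G_T=\sup_{\mu,\Sigma}\ \inf_{\rm alg}\ \mathbb ES_T\qquad\text{and}\qquad M_T=\inf_{\rm alg}\ \sup_{\theta}\ \mathbb E_\theta S_T .$$
Clearly $G_T\le M_T$.

Gaussian laws are log-concave. Log-concavity is preserved by linear maps and by conditioning on convex sets. If $N$ is a seminorm of a log-concave vector, then [2, 9]
$$\Pr[N>Ct\,\mathbb EN]\le e^{-t}\ \ (t\ge1),\qquad \Pr[N<\varepsilon\,\mathbb EN]\le C\varepsilon,\qquad \mathbb EN^2\le C(\mathbb EN)^2. \tag{1}$$

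**Gaussian width.** Let $\Phi(\Sigma)=\mathbb Eh(\Sigma^{1/2}Z)$, which is nondecreasing in $\Sigma$ by Jensen's inequality. A design is a probability measure $\lambda$ on $\mathcal X$ such that $A_\lambda=\int xx^\top d\lambda$ is invertible. Set
$$W=\inf_\lambda\Phi(A_\lambda^{-1}).$$

### 2.3 The block selection algorithms

**The action set.** Split $\mathbb R^d$ into $k\ge2$ blocks of dimension $m\ge2$, and write $x^j$ for block $j$ of $x$. For $q\ge3$ and $1/p+1/q=1$, let
$$\mathcal X_{k,m,q}=\Big\{x:\ \sum_{j\le k}\|x^j\|_p\le1\Big\}.$$
Then $h=\max_jh_j$, where $h_j(\theta)=\|\theta^j\|_q$. Let $u^j(\theta)=\theta^j/\|\theta^j\|_q$, with $0/0=0$. The value $h_j(\theta)$ is attained by the action $a^j(\theta)$ supported on block $j$ with coordinates $\operatorname{sign}(u_i^j)|u_i^j|^{q-1}$.

**Sampling weights.** For $\delta\le1/2$, put
$$\ell=\log(m/\delta),\qquad \Gamma=m^{2/q}(C_0\ell)^{2q},$$
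where $C_0$ is a large universal constant. Given a log-concave prior, Lemma 4 below provides for each block a probability vector $\lambda^j$, with $\lambda_i^j\ge1/(2m)$, such that with probability at least $1-\delta$,
$$|u_i^j(\theta)|^{q-2}\le\Gamma\lambda_i^j\quad\text{for all }i\le m. \tag{2}$$

To *sample block $j$ at level $n\ge m$* is to query its $i$th basis vector $\lceil n\lambda_i^j\rceil$ times, for every $i$. This takes at most $2n$ queries. We denote the vector of empirical means by $\bar\theta$. Given $\theta$, its coordinates have variance at most $2m/n$.

> **Algorithm 1 (simple regret), with $\delta=1/d$.**
> 1. Sample every block at level $T/(4k)$.
> 2. Draw $\theta''$ from the posterior and let $\hat\jmath$ maximize $h_j(\theta'')$.
> 3. Sample block $\hat\jmath$ afresh at level $T/4$ and recommend $a^{\hat\jmath}(\bar\theta)$.

For cumulative regret, exploration has to stop once it becomes expensive. The routine $\mathsf{Explore}(\mathcal B,b)$ samples the blocks in $\mathcal B$ at levels $n=m,2m,4m,\dots$, each level reusing the observations of the previous one. With $s=\Gamma\sqrt{m/n}$, it stops as soon as $n\big(\max_{j\in\mathcal B}h_j(\bar\theta)+s\big)\ge b$.

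> **Algorithm 2 (cumulative regret), with $\delta=T^{-3}$.**
> 1. Run $\mathsf{Explore}(\{1,\dots,k\},\sqrt T)$. Keep $\mathcal J=\{j:h_j(\bar\theta)\ge h(\bar\theta)-2s\}$.
> 2. Draw $\theta',\theta''$ independently from the posterior. Put $z_j=a^j(\theta')$ and $D_j(\cdot)=h_j(\cdot)-\langle z_j,\cdot\rangle$. Run UCB on the arms $(z_j)_{j\in\mathcal J}$ for $T'=\lceil T/k\rceil$ rounds, adding $D_j(\theta'')$ to each reward of arm $j$. Let $\hat\jmath$ be the arm played in a uniformly chosen round.
> 3. Run $\mathsf{Explore}(\{\hat\jmath\},k\sqrt T)$ afresh, then play $a^{\hat\jmath}(\bar\theta)$ forever.

Only the first $T$ queries of Algorithm 2 count toward its regret.

## 3 Main results

### 3.1 Arbitrary action sets

**Theorem 1 (A hard Gaussian prior on every action set).** *For every $\mathcal X$ and $T\ge1$, there is a centered Gaussian prior with $\mathbb E\|f\|_\infty\le Cd^2/\sqrt T$ under which every algorithm satisfies*
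$$\min\Big\{\mathbb ES_T,\ \frac{\mathbb ER_T}T\Big\}\ \ge\ \frac c{\sqrt T}\max\Big\{\frac{\sqrt W}{\log^{3/2}(e+W)},\ \frac{W^2}d\Big\}.$$

The second term comes from a standard mutual information argument. It shows that Gaussian priors are least favorable for simple regret, up to constants, when $W$ is of order $d$ and $T\ge2d^2$. The first term is the main point.

Lemma 1 below gives $\sqrt{(d-1)/\pi}\le W\le d$. For $T\ge2d^2$ it also gives a non-adaptive algorithm with worst-case simple regret of order $W/\sqrt T$. The next statement follows.

**Corollary 1 (The gain is at most quadratic).** *For every $\mathcal X$ and $T\ge2d^2$, with $n=TG_T^2$,*
$$TM_T^2\le Cn^2\log^6(e+n).$$
*Moreover, for every $T$, the lower bound of Theorem 1 is at least $c\,d^{1/4}/(\sqrt T\log^{3/2}d)$.*

### 3.2 Regret bounds for the block selection algorithms

**Theorem 2 (Simple regret).** *Let $\mathcal X=\mathcal X_{k,k,q}$, so that $d=k^2$, and let $T\ge4d$. Then $M_T\ge\frac14\sqrt{d/T}$. Under every log-concave prior, Algorithm 1 satisfies*
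$$\mathbb ES_T\le d^{C/q}(C\log d)^{Cq}\,\frac{d^{1/4}}{\sqrt T}.$$

**Corollary 2 (The square is necessary).** *With $q=\max(3,\sqrt{\log d})$, these sets satisfy $TG_T^2=d^{1/2+o(1)}$ and $TM_T^2\ge d/16$, uniformly in $T\ge4d$. Hence the exponents $2$ and $1/4$ in Corollary 1 are optimal.*

**Theorem 3 (Cumulative regret).** *Let $\mathcal X=\mathcal X_{k,k^2,q}$, so that $d=k^3$, and let $T\ge d$. Every algorithm has $\mathbb E_\theta R_T\ge\frac14\sqrt{dT}$ for some $\theta$ with $\|f\|_\infty\le1$. Under every log-concave prior, Algorithm 2 satisfies*
$$\mathbb ER_T\le d^{C/q}(C\log T)^{Cq}\,d^{1/3}\sqrt T+Cd\,\mathbb E\|f\|_\infty .$$

For the $q$ of Corollary 2, priors with $\mathbb E\|f\|_\infty\le1$, and $d^{4/3}\le T\le d^{O(1)}$, this is $d^{1/3+o(1)}\sqrt T$.

The worst case hides a spike in one of $d$ coordinates. Under a log-concave prior, a coordinate that is occasionally large is typically comparably large. If a block has many such coordinates, its $\ell_q$ norm averages over them and is cheap to estimate. For the standard Gaussian vector, this small variance of $\ell_q$ norms is known [13].

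## 4 Theoretical analysis

### 4.1 Analysis of arbitrary action sets

The first lemma collects standard facts (compare [7, 11]).

**Lemma 1.** *We have $\sqrt{(d-1)/\pi}\le W\le d$. For $T\ge2d^2$, non-adaptive algorithms give $M_T\le W\sqrt{2/T}$.*

*Proof.* The mean $\bar x$ of a design satisfies $\bar x^\top A_\lambda^{-1}\bar x\le1$, because $\bar x\bar x^\top\preceq A_\lambda$. For independent $x,x'\sim\lambda$, the mean of $(x-x')^\top A_\lambda^{-1}(x-x')$ is therefore at least $2(d-1)$. Restricting the maximum in $\Phi$ to the best such pair gives the lower bound. The Kiefer–Wolfowitz theorem [8] provides a design with $x^\top A_\lambda^{-1}x\le d$ on $\mathcal X$, whence $W\le d$.

By Carathéodory's theorem, any $A_\lambda$ is realized by a design with at most $d^2$ atoms. Query each atom $\lceil T\lambda(x)/2\rceil$ times and maximize the least squares estimate $\hat\theta$. If $x^\star$ is optimal, then $S_T\le\langle\theta-\hat\theta,x^\star\rangle+h(\hat\theta-\theta)$. The right side has mean at most $\Phi(2A_\lambda^{-1}/T)$. ∎

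The proof of Theorem 1 is a dichotomy. If all Gaussian priors were very easy, running the optimal algorithm repeatedly would produce many vectors that behave like the basis of $\ell_\infty^J$. Such vectors support a hard Gaussian prior. Detecting $\ell_\infty$ structure through random signs is in the spirit of [1].

For vectors $v_1,\dots,v_J$ with average $\bar v$, and independent uniform signs $\varepsilon_j$, define
$$\alpha=\frac1J\sum_jh(v_j-\bar v),\qquad \rho=\mathbb E_\varepsilon h\Big(\sum_j\varepsilon_jv_j\Big),\qquad B^2=\max_{x\in\mathcal X}\sum_j\langle x,v_j\rangle^2 .$$
Note that $0\le\alpha\le2B$ and $\rho\ge0$. Let $g_1,\dots,g_J$ be independent standard normal variables. Put $\kappa=\mathbb E\max_jg_j\asymp\sqrt{\log J}$ and $L=\kappa-1/\kappa$.

**Lemma 2.** *There are universal constants $J_0,C_1$ such that, for $J\ge J_0$ and $\tau>0$, every algorithm satisfies*
$$\mathbb ES_T\ge\tau(\kappa\alpha-L\rho)-C_1\tau^2B^2\sqrt{T/J} \tag{3}$$
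*under the prior $\theta=\tau\sum_jg_jv_j$.*

*Proof.* Let $j^\star$ maximize $g_j$. Given $j^\star=j$, the variable $g_j$ has mean $\kappa$, and each other $g_i$ has mean $-\kappa/(J-1)$. Thus $\mathbb E[\theta\mid j^\star=j]=\tau\kappa\frac J{J-1}(v_j-\bar v)$, and Jensen's inequality gives $\mathbb Eh(\theta)\ge\tau\kappa\alpha$.

Write $g_j=g_j^L+\psi(g_j)$, where $g_j^L$ is $g_j$ clipped to $[-L,L]$. There are independent uniform signs with $g_j^L=\mathbb E[L\varepsilon_j\mid g]$, so $\mathbb Eh(\sum_j g_j^Lv_j)\le L\rho$. If $\mathcal H$ denotes the history, including the recommendation, it follows that
$$\mathbb Ef(\hat x)\le\tau L\rho+\tau B\sum_j\mathbb E\big|\mathbb E[\psi(g_j)\mid\mathcal H]\big|. \tag{4}$$

Let $N_j=\tau^2\sum_t\langle x_t,v_j\rangle^2$, so that $\sum_jN_j\le T\tau^2B^2$. Let $P$ be the law of $\mathcal H$, and $P_{j,a}$ its law given $g_j=a$. We obtain $P_{j,a}$ by drawing $g$ and replacing $g_j$ with $a$ in the observations. The chain rule and data processing then give
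$$2\,\mathrm{KL}(P\|P_{j,a})\le\mathbb E[(g_j-a)^2N_j].$$
By the Pinsker and Cauchy–Schwarz inequalities, for $|a|\ge L$,
$$\sum_j\|P-P_{j,a}\|_1\le\tau B\sqrt{JT\,\mathbb E(\|g\|_\infty+|a|)^2}\le C|a|\,\tau B\sqrt{JT}.$$
Since $\psi(g_j)$ is centered, the $j$th term of the sum in (4) is at most the standard Gaussian integral of $a\mapsto|\psi(a)|\,\|P-P_{j,a}\|_1$. Integration by parts gives $\mathbb E|g_1\psi(g_1)|=\Pr[|g_1|>L]$. So the sum is at most $C\tau B\sqrt{JT}\,\Pr[|g_1|>L]$.

It remains to show that this probability is at most $C/J$. The Gaussian tail $Q$ is convex on $[0,\infty)$. With $\kappa_+=\mathbb E(\max_jg_j)_+\le\kappa+2^{1-J}$, we get
$$Q(\kappa_+)\le\mathbb EQ(\max_jg_j)=\frac1{J+1}.$$
Finally, $\kappa_+-L\le2/\kappa$ and $-Q'(a)/Q(a)\le a+1$ for $a\ge0$. Hence $Q(L)\le CQ(\kappa_+)$. ∎

Call a prior *admissible* if it is centered Gaussian with $\mathbb E\|f\|_\infty\le C_2d^2/\sqrt T$, where $C_2$ is a large universal constant. Let $G$ be the supremum, over admissible priors, of the optimal expected simple regret.

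**Lemma 3.** *Let $J,K\ge1$ be integers and $\omega=W/\sqrt{2KJT}$. There are random vectors $v_1,\dots,v_J$ and a number $\phi\ge\omega$ such that*
$$\mathbb E\rho\le\phi,\qquad \mathbb E\alpha\ge\phi-G-\frac\omega K-\frac{2\omega}J,\qquad \mathbb EB^2\le C\omega^2 .$$

*Proof.* Choose a design with $\Phi(A_\lambda^{-1})\le\sqrt2\,W$. Draw $\theta\sim\mathcal N(0,\Sigma_0)$, where $\Sigma_0=(KJT\,A_\lambda)^{-1}$, so that $\Phi(\Sigma_0)\le2\omega$. If $\bar x$ is the mean of the design, then $\|f\|_\infty\le|\langle\theta,\bar x\rangle|+h(\theta)+h(-\theta)$. By Lemma 1 and its proof,
$$\mathbb E\|f\|_\infty\le(KJT)^{-1/2}+4\omega\le C\omega. \tag{5}$$
Thus $\mathcal N(0,\Sigma)$ is admissible whenever $\Sigma\preceq\Sigma_0$.

We make $KJ$ successive runs of $T$ queries on this same $\theta$. Let $\mathcal N(\mu_r,\Sigma_r)$ be the posterior after run $r$. Run $r$ optimizes the residual $\theta-\mu_{r-1}$. It uses an optimal algorithm for the prior $\mathcal N(0,\Sigma_{r-1})$, fed with $y_t-\langle\mu_{r-1},x_t\rangle$. Such an algorithm can be chosen measurably in $\Sigma_{r-1}$ by backward induction, since the value functions are continuous and $\mathcal X$ is compact. Its expected reward is at most $\mathbb Eh(\mu_r-\mu_{r-1})$, so
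$$\mathbb Eh(\mu_r-\mu_{r-1})\ge\mathbb E\Phi(\Sigma_{r-1})-G. \tag{6}$$

The precision $\Sigma_r^{-1}$ is $(KJ+r)T$ times the matrix of a design. Hence $\Phi(\Sigma_r)\ge\omega$, by the definition of $W$. The sequence $\mathbb E\Phi(\Sigma_r)$ is therefore nonincreasing in $[\omega,2\omega]$. On one of $K$ consecutive windows of $J$ runs, say from $r_0$ to $r_0+J$, it drops by at most $\omega/K$. Set
$$\phi=\mathbb E\Phi(\Sigma_{r_0}),\qquad v_j=\mu_{r_0+j}-\mu_{r_0+j-1}.$$

Fix signs $\varepsilon_j$. Each query moves the posterior mean by $b_t\xi_t$ and the posterior covariance $\Sigma^{(t)}$ by $-b_tb_t^\top$. Here $b_t$ is predictable and $\xi_t$ is conditionally standard normal. Let $U_t$ be the sum of these moves since the start of the window, each multiplied by the sign of its run. For every $y\in\mathbb R^d$, the process
$$\exp\big(\mathrm i\langle y,U_t\rangle-\tfrac12y^\top\Sigma^{(t)}y\big)$$
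is a martingale. So, given the first $r_0$ runs, the vector $\sum_j\varepsilon_jv_j+\Sigma_{r_0+J}^{1/2}Z$, with $Z$ independent, has law $\mathcal N(0,\Sigma_{r_0})$. By Jensen's inequality, for every convex $F$,
$$\mathbb EF\Big(\sum_j\varepsilon_jv_j\Big)\le\mathbb EF(\Sigma_{r_0}^{1/2}Z)\le\mathbb EF(\Sigma_0^{1/2}Z).$$

Taking $F=h$ gives $\mathbb E\rho\le\phi$ and $\mathbb Eh(\bar v)\le2\omega/J$. The bound on $\mathbb E\alpha$ then follows from (6) and $h(v_j-\bar v)\ge h(v_j)-h(\bar v)$. For $F(y)=\max_{\mathcal X}\langle x,y\rangle^2$ we have $B^2\le\mathbb E_\varepsilon F(\sum_j\varepsilon_jv_j)$. So (1) and (5) give $\mathbb EB^2\le C\omega^2$. ∎

*Proof of Theorem 1.* Take $J=\max(J_0,\lceil W\rceil)\asymp W$ and $K=\lceil6\kappa^2\rceil$, enlarging $J_0$ so that $J\ge2K$. If $G>\omega/K$, the first bound holds.

Otherwise, Lemma 3 gives
$$\mathbb E[\kappa\alpha-L\rho]\ge\frac\omega\kappa-\frac{3\kappa\omega}K\ge\frac\omega{2\kappa}.$$
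For each realization of $(v_j)$, the right side of (3) is at most $G$. Indeed, if it is positive, then $\tau B\le C\kappa\sqrt{J/T}$. In that case the prior of Lemma 2 has $\mathbb E\|f\|_\infty\le\tau B\sqrt J\le Cd^2/\sqrt T$, so it is admissible. Averaging over $(v_j)$ yields
$$G\ge\frac{\tau\omega}{2\kappa}-C\tau^2\omega^2\sqrt{T/J}.$$
Optimizing $\tau$ gives $G\ge c\kappa^{-2}\sqrt{J/T}$, which again implies the first bound.

For the second bound, use the Kiefer–Wolfowitz design and the prior $\mathcal N(0,\tau^2A_\lambda^{-1})$, so that $\mathbb Eh(\theta)\ge\tau W$. Each $f(x)$ is centered with variance at most $\tau^2d$. The mutual information $I$ between $\theta$ and the history is therefore at most $T\tau^2d/2$. The selection inequality of [16] gives
$$\mathbb Ef(\hat x)\le\sqrt{2\tau^2d\,I}\le\tau^2d\sqrt T.$$
The choice $\tau=W/(2d\sqrt T)$ is admissible and gives $G\ge W^2/(4d\sqrt T)$. Any admissible prior whose optimal regret is at least $G/2$ now proves the theorem. ∎

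### 4.2 Analysis of the block selection algorithms

From here on, $\mathcal X=\mathcal X_{k,m,q}$ and $\|\cdot\|=\|\cdot\|_q$. The symbol $\lesssim$ hides a universal power of $\Gamma$. In both theorems it absorbs $q$, $\log(2k)$ and $m^{1/q}$.

**Lemma 4.** *Every log-concave prior admits weights $\lambda_i^j\ge1/(2m)$ satisfying (2) with probability at least $1-\delta$.*

*Proof.* Let $\vartheta=\theta^j$ and $\beta=\max_i\mathbb E|\vartheta_i|$, which we may assume positive. By (1) and Markov's inequality, $c\delta\beta\le\|\vartheta\|\le4m\beta/\delta$ with probability at least $1-\delta/2$. Cover this range with at most $C\ell$ intervals $(r/2,r]$, and discard those of probability zero.

Given $\|\vartheta\|\le r$, the vector $\vartheta$ is log-concave. The numbers $\beta_i(r)=\mathbb E\big[|\vartheta_i|\ \big|\ \|\vartheta\|\le r\big]$ satisfy $\|\beta(r)\|\le r$, by Jensen's inequality. Apply (1) and a union bound over $(i,r)$. Outside an event of probability $\delta/2$, the inequality $\|\vartheta\|\le r$ implies $|\vartheta_i|\le C\ell\beta_i(r)$ for all $i$. Hence, with probability at least $1-\delta$,
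$$|u_i^j|\le\gamma_i:=\max_r\frac{2C\ell\beta_i(r)}r\quad\text{for all }i.$$
We have $\|\gamma\|\le C\ell^2$, so Hölder's inequality gives $\sum_i\gamma_i^{q-2}\le m^{2/q}\|\gamma\|^{q-2}\le\Gamma/2$. Take for $\lambda^j$ the average of the uniform vector and the probability vector proportional to $(\gamma_i^{q-2})_i$. ∎

At level $n$, define $|x|_n^2=\sum_{j,i}(x_i^j)^2/(n\lambda_i^j)$. Since $\mathcal X$ lies in the Euclidean unit ball, $|x|_n^2\le2m/n\le2$ on $\mathcal X$.

**Lemma 5.** *For vectors $\theta,\theta'$, let $\eta=\|u^j(\theta)-u^j(\theta')\|$ and $r=\|\theta^j-\theta'^j\|$. Then*
$$\eta\le2\min\{1,r/h_j(\theta)\},\qquad h_j(\theta)-\langle a^j(\theta'),\theta\rangle\le2q\eta r .$$
*If $\theta$ satisfies (2), then $|a^j(\theta)|_n\le\Gamma/\sqrt n$. If $\theta'$ does too, then $|a^j(\theta)-a^j(\theta')|_n\le q\Gamma\eta/\sqrt n$.*

*Proof.* Write $u,u',a,a'$ for the four vectors. The bound on $\eta$ follows from the triangle inequality. The mean value theorem gives
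$$|a_i-a_i'|\le q\max(|u_i|,|u_i'|)^{q-2}|u_i-u_i'|,$$
and Hölder's inequality then gives $\|a-a'\|_p\le2q\eta$. Since $a'$ is optimal in its block for $\theta'$,
$$\langle a-a',\theta\rangle\le\langle a-a',\theta-\theta'\rangle\le2q\eta r.$$
Under (2), we have $|a_i|\le\Gamma\lambda_i^j$ and $|a_i-a_i'|\le q\Gamma\eta\lambda_i^j$. The last two claims follow because $\sum_i\lambda_i^j=1$. ∎

**Lemma 6.** *Let the prior be log-concave. Let $\mathcal H$ be the history after sampling all blocks at a level $n$, possibly chosen by a stopping rule. Let $\theta',\theta''$ be independent posterior draws. Suppose $\mathcal J$ and $(z_j)$ are functions of $(\mathcal H,\theta')$, and put $D_j=h_j-\langle z_j,\cdot\rangle$. Then*
$$\mathbb E\max_{j\in\mathcal J}|D_j(\theta)-D_j(\theta'')|\le C\sqrt{\log(2k)}\ \mathbb E\max_{j\in\mathcal J}|a^j(\theta)-z_j|_n .$$

*Proof.* Condition on $(\mathcal H,\theta')$. The likelihood is Gaussian, with precision at least $\operatorname{diag}(n\lambda_i^j)$. Hence the posterior is the law of $\Psi(Z)$ for a map satisfying
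$$|\langle x,\Psi(y)-\Psi(y')\rangle|\le|x|_n\|y-y'\|_2\quad\text{for all }x,y,y'.$$
For a Gaussian prior, $\Psi$ is affine. In general we use Caffarelli's theorem [3]: a probability measure with a log-concave density with respect to a standard Gaussian is a 1-Lipschitz image of that Gaussian. We apply it on the affine hull of the support, in the metric given by the likelihood.

The vector $a^j(\vartheta)-z_j$ is a subgradient of $D_j$ at $\vartheta$. So the Lipschitz function $F_j=D_j\circ\Psi$ satisfies $\|\nabla F_j(y)\|_2\le|a^j(\Psi(y))-z_j|_n$ almost everywhere.

We finish with the Maurey–Pisier interpolation [14]. For independent $Z,Z''$, let $Z_t=Z\cos t+Z''\sin t$. Almost surely,
$$F_j(Z'')-F_j(Z)=\int_0^{\pi/2}\langle\nabla F_j(Z_t),\dot Z_t\rangle\,dt .$$
For each $t$, the vectors $Z_t$ and $\dot Z_t$ are independent and standard Gaussian. Given $Z_t$, the largest absolute value of the integrands has mean at most $\sqrt{2\log(2k)}\max_{j\in\mathcal J}\|\nabla F_j(Z_t)\|_2$. Integrating over $t$ proves the lemma. ∎

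**Lemma 7.** *Let $\Delta=\frac12\sqrt{d/T}$, and let $\theta$ be uniform on $\{\pm\Delta e_i:i\le d\}$. Every algorithm has $\mathbb ES_T\ge\frac14\sqrt{d/T}$.*

*Proof.* This is the usual bandit argument. The divergence from the history under $\theta=0$ to the history under $\pm\Delta e_i$ is $\mathrm{KL}_i=\frac12\Delta^2\,\mathbb E_0\sum_tx_{t,i}^2$. These sum to at most $\Delta^2T/2$. Under the null history, the rewards for the two signs cancel. By Pinsker's inequality,
$$\mathbb Ef(\hat x)\le\frac\Delta d\sum_i\sqrt{2\,\mathrm{KL}_i}\le\Delta^2\sqrt{T/d}=\frac\Delta2,$$
whereas $h(\theta)=\Delta$. ∎

Lemma 7 proves the lower bounds in Theorems 2 and 3. We turn to the upper bounds.

*Proof of Theorem 2.* Algorithm 1 makes at most $T$ queries, and
$$h(\theta)-h_{\hat\jmath}(\theta)\le2\max_j|h_j(\theta)-h_j(\theta'')|.$$
Condition (2) holds in all blocks except with probability $k\delta=1/m$. Apply Lemmas 5 and 6 with $z_j=0$ and $n=T/(4k)$. The mean of the right side is at most
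$$C\sqrt{\log(2k)}\Big(\frac\Gamma{\sqrt n}+\frac1m\sqrt{\frac{2m}n}\Big)\lesssim\sqrt{k/T}.$$
By Lemma 5, the loss within the chosen block is at most $4q\|\bar\theta^{\hat\jmath}-\theta^{\hat\jmath}\|$, whose mean is $\lesssim\sqrt{m/T}$. Since $k=m=\sqrt d$, the bound follows. ∎

*Proof of Theorem 3.* Here $m=k^2$, and we abbreviate $h(\theta)$ to $h$. Instantaneous regrets are nonnegative, so we may analyze each step as if it ran to completion.

*The exploration routine.* In both calls $b\le k\sqrt T$, and $ns\ge k\sqrt n$, so the routine stops with $n\le2T$. By a Gaussian union bound, except with probability $T^{-2}$, we have $\|\bar\theta^j-\theta^j\|\le s$ at all levels and for all $j\in\mathcal B$.

Put $H=\max_{j\in\mathcal B}h_j(\theta)$. On this event, the final level satisfies $n(H+2s)\ge b$. It also satisfies either $n=m$ or $nH/2<b$, since the previous level did not stop. Therefore
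$$nH\le2b+mH,\qquad \frac{s^2}{H+s}\lesssim\frac mb,\qquad \frac s{\sqrt n\,(H+s)}\lesssim\frac{\sqrt m}b. \tag{7}$$

Let $\mathcal G$ be the event on which:

- both calls are accurate in the above sense;
- $\|\bar\theta^j-\theta'^j\|\le s$ for all $j$ at the end of Step 1;
- $\theta$ and $\theta'$ satisfy (2) in every block.

The vectors $\theta'$ and $\theta$ have the same joint law with the history of Step 1, so $\Pr[\mathcal G^c]\le CT^{-2}$. Since $R_T\le2Th$, the Cauchy–Schwarz inequality and (1) give $\mathbb E[R_T\mathbf 1_{\mathcal G^c}]\le C\,\mathbb Eh$.

*Step 1.* On $\mathcal G$, its regret is at most $4knh\le8k\sqrt T+4dh$. The set $\mathcal J$ contains a best block, and $h_j(\theta)\ge h-4s$ for $j\in\mathcal J$. For these blocks, Lemma 5 applies with $r\le2s$ and gives $\eta\le18s/(h+s)$. Together with (7), it follows that on $\mathcal G$,
$$0\le D_j(\theta)\lesssim\frac{k^2}{\sqrt T},\qquad |a^j(\theta)-z_j|_n\lesssim\frac k{\sqrt T}\qquad(j\in\mathcal J). \tag{8}$$
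Off $\mathcal G$, the last norm is at most $2\sqrt2$. By Lemma 6, the variable $E=\max_{j\in\mathcal J}|D_j(\theta)-D_j(\theta'')|$ satisfies $\mathbb EE\lesssim k/\sqrt T$.

*Step 2.* Condition on $\theta,\theta',\theta''$ and the past. The shifted rewards form a unit-variance Gaussian bandit whose $j$th mean is within $E$ of $h_j(\theta)$. Its gaps are at most $h+2E$. The expected regret of UCB is at most $8\sqrt{kT'\log T'}$ plus three times the sum of the gaps [10, Theorem 7.2].

Let $j_t$ be the arms played, and put $\Lambda=\sum_{t\le T'}(h-h_{j_t}(\theta))$. Using $k\le T'$,
$$\mathbb E\Lambda\le8\sqrt{kT'\log T'}+3k\,\mathbb Eh+8T'\,\mathbb EE\le\Gamma^C\sqrt T+3k\,\mathbb Eh .$$
The true regret of Step 2 is $\Lambda+\sum_tD_{j_t}(\theta)$. On $\mathcal G$, the last sum is $\lesssim k\sqrt T$ by (8).

*Step 3.* Using block $\hat\jmath$ instead of a best block for up to $T$ rounds costs, in expectation, at most $(T/T')\,\mathbb E\Lambda\le k\,\mathbb E\Lambda$. It remains to bound the regret relative to $H=h_{\hat\jmath}(\theta)$ on $\mathcal G$. Exploration costs at most $4nH\le8k\sqrt T+4mh$. By Lemma 5 and (7), each later round costs at most $8qs^2/(H+s)\lesssim k/\sqrt T$.

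Adding these terms gives $\mathbb ER_T\le\Gamma^Ck\sqrt T+Cd\,\mathbb Eh$. This is the claim, since $k=d^{1/3}$ and $h=\|f\|_\infty$. ∎

## 5 Practical considerations

**Size of the factors.** We report no experiments. The factor $d^{o(1)}$ in Corollary 2 is $\exp(O(\sqrt{\log d}\,\log\log d))$, so our bounds separate the two models only in very high dimension. The algorithms need the prior and posterior samples, and we make no claim about their running time.

**Sensitivity to the action set.** On the $\ell_1$ ball, Lemma 2 with $v_j=e_j$ gives $G_T\ge c\sqrt{d/T}/\log d$ for large $d$. The body of Corollary 2 lies between this ball and its dilation by $d^{o(1)}$. A slight enlargement of the action set can thus make every Gaussian prior polynomially easier than the hardest one was before.

## 6 Conclusion

The Gaussian assumption can make a linear bandit easier by a polynomial factor in the dimension. For simple regret, the largest possible gain in sample complexity is quadratic, up to subpolynomial factors. On some convex bodies, no log-concave prior can certify the minimax rate, for either notion of regret.

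For cumulative regret we have not determined the exact exponent. At large polynomial horizons, every action set carries a normalized Gaussian prior with regret $d^{1/4-o(1)}\sqrt T$, while our example achieves $d^{1/3+o(1)}\sqrt T$. We conjecture that $1/3$ is correct.
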